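\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\hat{Q}}
\newcommand{\T}{\hat{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\fa}{\bar{f}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\mainmatter

\title{Adaptive Permutational Rademacher Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Optimal Symmetrization for Transductive Learning}
\titlerunning{Adaptive Permutational Rademacher Complexity}
\institute{}
\maketitle

\begin{abstract}
When a population of $N$ points is split at random into training and test sets of equal size, Permutational Rademacher Complexity (PRC) is known to estimate the expected supremum of the test--train process within a factor of two.
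We find the exact constants in this symmetrization inequality for all sizes of the two sets, and prove that a suitably split PRC has the best worst-case ratio among all statistics of the function values on the training set.
On individual classes, however, PRC can be improved.
For bounded functions we construct a data-dependent complexity measure which satisfies the symmetrization inequality for every class and sample size, and never exceeds $1+N^{-2}$ times PRC.
It is asymptotically exact for a wide range of classes, including nondegenerate Donsker classes and VC classes of dimension $o(N)$ whose deviations have maximal order.
For equal sizes PRC is too large by a factor of $\sqrt2$ on all of these.
We derive a correspondingly sharper transductive risk bound.
\keywords{Transductive Learning, Symmetrization, Sampling Without Replacement, Exchangeable Weights, Majorization}
\end{abstract}

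\section{Introduction}
Symmetrization bounds the expected supremum of an empirical process, which the learner cannot observe, by the expectation of a quantity computed from the sample.
Whatever is lost in this step multiplies the complexity term of the resulting risk bound.
We ask how much has to be lost.

We work in the distribution-free model of transductive learning \cite{Vap98}.
A fixed population of $N=m+u$ points is divided uniformly at random into $m$ training points and $u$ test points.
For a function class $F$, the quantity to be controlled is the expectation $\Delta$ of the largest difference between the test and training averages of a function in $F$.

{\bf Previous work.}
El-Yaniv and Pechyony \cite{EP09} bounded $\Delta$, up to an additive term, by a Rademacher-type average over the whole population.
Tolstikhin, Zhivotovskiy and Blanchard \cite{TZB15} introduced PRC, denoted $\Q$, which splits the training set once more and so needs no test labels.
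Their main theorem gives $\frac12\E\Q\le\Delta\le\E\Q$ for even $m=u$ and a split into halves.
They announce an extension to $m\ne u$, of which we know no published version.
Other work on this model \cite{TBK14,Pol23,Yang23,Yang26} develops variance-sensitive concentration and localization, and leaves aside the best constant in the estimation of $\Delta$.

For i.i.d. data, inequalities of the same kind for exchangeable weights go back to Fromont \cite{Fro07}, with a constant which Arlot observed to be tight (see \cite[Sect.~2]{MS26}).
They normalize the weights by their first moment.
Normalization by the second moment is known to be correct asymptotically for Donsker classes \cite{PW93}, and exactly for Gaussian data \cite{ABR10}, but it does not give a valid bound for general classes.
Maillard and Saumard \cite{MS26} recently proved that exchangeably weighted complexities are self-bounding, and deduced their concentration for independent data.

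{\bf Summary of our results.}
We first determine the best constants on both sides of the symmetrization inequality, for all $m$ and $u$ and all splits of the training set, with and without absolute values (Theorem~\ref{thm:sharp}).
We then show that, for the best split, the ratio of these constants is optimal among all statistics of the function values on the training set (Theorem~\ref{thm:minimax}).
For even $m=u$ the factor two cannot be reduced even with the help of the unlabelled test points.

Any further improvement must therefore adapt to the class, and our main result provides one.
For classes with values in $[0,1]$ we define an \emph{adaptive PRC} $\T$, determined by the training set, which for even $m=u$ satisfies
\[
\Delta\;\le\;\E\T\;\le\;(1+N^{-2})\min\left\{\E\Q,\ \Bigl(\sqrt\Delta+C\sqrt{(K+\log N)/m}\Bigr)^2\right\}
\]
(Theorem~\ref{thm:adaptive}, which covers general $m$ and $u$).
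Here $C$ is an absolute constant, and $K$ is the cost of approximating $F$ by a finite class.
It is at most the logarithm of the cardinality of $F$, and need not be known.
Thus $\T$ keeps the guarantee of \cite{TZB15} up to the factor $1+N^{-2}$, and is asymptotically exact whenever $K+\log N=o(N\Delta)$.
Under the same condition $\E\Q/\Delta\to\sqrt2$.
The main step compares randomly permuted weight vectors of equal Euclidean length by rotating one into the other (Lemma~\ref{lem:rotation}).

Finally, we give a risk bound (Theorem~\ref{thm:risk}) which, in this regime, asymptotically divides the complexity term of the computable bound of \cite{TZB15} by $\sqrt2$ and its confidence term by $2$.

\section{Notations}
Fix a population $\Z_N=\{z_1,\dots,z_N\}$, where $N=m+u$, $m\ge2$ and $u\ge1$.
Repeated points are distinguished by their indices.
Let $\Z_m$ be a uniformly random $m$-element subset and $\Z_u:=\Z_N\setminus\Z_m$.
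We write $|S|$ for the cardinality of $S$ and $\fa(S)$ for the average of $f$ over $S$.
Throughout, $F$ is a nonempty class of real functions with $\sup_{f\in F}|f(z)|<\infty$ for each $z\in\Z_N$.
Its \emph{trace} $F|_S$ is the set of restrictions of its members to $S$.
We put
\[
\Delta=\Delta(F):=\E\sup_{f\in F}\bigl(\fa(\Z_u)-\fa(\Z_m)\bigr).
\]

\begin{definition}[Permutational Rademacher complexity \cite{TZB15}]
For $1\le n\le m-1$ and $k:=m-n$, let $\Z_n$ be a uniformly random $n$-element subset of $\Z_m$ and $\Z_k:=\Z_m\setminus\Z_n$. Then
\[
\Q_{m,n}=\Q_{m,n}(F,\Z_m):=\E\Bigl[\sup_{f\in F}\bigl(\fa(\Z_k)-\fa(\Z_n)\bigr)\Bigm|\Z_m\Bigr].
\]
\end{definition}
The letter $k$ always stands for $m-n$. The result which we improve is the following.

\begin{theorem}[{\cite[Theorem 2]{TZB15}}]
\label{thm:old}
If $m=u$ is even and $1\le n\le m-1$, then
$\frac12\E\Q_{m,m/2}\le\Delta\le\E\Q_{m,n}$.
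The same is true with absolute values inside all suprema.
\end{theorem}

For a class $G$ and a finite set $S$, let $r(G,S):=\E\sup_{g\in G}\sum_{z\in S}\epsilon_zg(z)$, where the $\epsilon_z$ are independent uniform signs.

\begin{definition}[Approximation cost]
For a finite partition $\A$ of $F$, let $F_\A$ consist of all differences $f-g$ with $f$ and $g$ in the same cell. We set
\[
K(F,S):=\inf_{\A}\bigl\{\log|\A|+r(F_\A,S)\bigr\}.
\]
\end{definition}
This number depends only on $F|_S$.
Indeed, a partition of the trace can be pulled back to $F$, and a partition of $F$ can be restricted to one representative of each element of the trace.
In particular, $K(F,S)$ is at most the logarithm of the cardinality of $F|_S$.

We will also use the quantities
\[
\tau:=\frac1m+\frac1u,\qquad
\theta:=\frac1n+\frac1k,\qquad
\kappa:=\sqrt{\frac{\tau}{\theta}},\qquad
q:=\left\lceil\frac Nm\right\rceil,
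\]
\[
\rho(S,t):=13\sqrt{q\,\theta\,\bigl(K(F,S)+1+t\bigr)}.
\]
If $k\le u$ then $\kappa<1$. If $m=u$ and $n=m/2$, then $\kappa=1/\sqrt2$ and $q\theta=8/m$.

\begin{definition}[Adaptive PRC]
For a class $F$ with values in $[0,1]$ let
\[
\T_{m,n}:=(1+N^{-2})\min\left\{\Q_{m,n},\ \Bigl(\sqrt{\kappa\Q_{m,n}}+2\rho(\Z_m,4\log N)\Bigr)^2\right\}.
\]
\end{definition}
Like PRC, it is determined by the sample sizes and the trace $F|_{\Z_m}$.

\section{Symmetrization and Comparison Results}
\label{sect:results}
We begin with the exact form of Theorem~\ref{thm:old}.
Let $\sigma(j):=\min\{j/u,(N-j)/m\}$ and
\begin{align*}
\gamma_n&:=\min\Bigl\{\frac ku,\frac nm\Bigr\},\\
\bar\gamma_n&:=\max_{0\le s\le1}\min\Bigl\{s\,\sigma(k)+(1-s)\frac km,\ \ s\,\frac nm+(1-s)\sigma(n)\Bigr\}.
\end{align*}

\begin{theorem}
\label{thm:sharp}
For all $m$, $u$ and $1\le n\le m-1$, and every class $F$,
\begin{equation}
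\label{eq:sharp}
\gamma_n\,\E\Q_{m,n}\;\le\;\Delta\;\le\;\max\{1,k/u\}\,\E\Q_{m,n}.
\end{equation}
With absolute values inside all suprema, the two constants become $\bar\gamma_n$ and $\max\{1,\min\{n,k\}/u\}$.
For all $m,u,n$, each of the four constants is attained by a $[0,1]$-valued class with $\Delta>0$.
\end{theorem}
\begin{proof}
See Sect.~\ref{sect:proof-sharp}.
\end{proof}

Without absolute values, it is best to split the training set in about the same proportion $m:u$ as the population.
For $u>m$, a split into halves leaves a factor $2u/m$ between the two sides of \eqref{eq:sharp}.
The choice $n=m^2/N$, if it is an integer, leaves $N/m$.

One may hope to do better with other weights, or with a statistic of a different kind.
We say that a statistic $T$ has \emph{ratio} $C$ on a family of problems if $\Delta\le\E T\le C\Delta$ for each of them.

\begin{theorem}
\label{thm:minimax}
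{\rm(a)} Among all real functions $T$ of $\Z_m$ and $F|_{\Z_m}$, the smallest possible ratio on the family of all classes is $1/\max_n\gamma_n$.
This number is at least $N/m$, with equality if $m^2/N$ is an integer.
With absolute values inside the suprema, the smallest ratio is $1/\max_n\bar\gamma_n$, which equals $4u/N$ for even $m\le2u$.
In both cases the optimum is attained by a PRC, and it is the same for the family of $[0,1]$-valued classes.

{\rm(b)} In the learning problem of Sect.~\ref{sect:risk}, there are $N$ inputs, a hypothesis class and a $[0,1]$-valued loss with the following property.
Every statistic of the labelled training set and the unlabelled test points, even one designed for this class and loss, has ratio at least $N/m$ on the family of all labellings.
\end{theorem}
\begin{proof}
See Sect.~\ref{sect:proof-minimax}.
\end{proof}

The proof exhibits pairs of indistinguishable problems, one of which has $\Delta=1$.
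So allowing an additive error $\varepsilon$ on both sides of $\Delta\le\E T\le C\Delta$ only multiplies the lower bounds by $1-2\varepsilon$.

We now turn to individual classes.
For the rest of this section we assume that
\begin{equation}
\label{eq:standing}
m\ge3,\qquad k\le u,\qquad\text{and the functions in $F$ take values in $[0,1]$}.
\end{equation}
Versions with absolute values follow by passing to $F\cup\{1-f\colon f\in F\}$.
The next theorem locates $\Delta$ within the interval \eqref{eq:sharp}, with an error which can be bounded from the training set.

\begin{theorem}
\label{thm:calibration}
Under \eqref{eq:standing},
\begin{equation}
\label{eq:cal-mean}
\Bigl|\sqrt\Delta-\sqrt{\kappa\,\E\Q_{m,n}}\Bigr|\le\sqrt{42\,\theta\,K(F,\Z_N)}.
\end{equation}
For every $t>0$, with probability at least $1-3e^{-t}$,
\begin{equation}
\label{eq:cal-prob}
\Bigl|\sqrt\Delta-\sqrt{\kappa\,\Q_{m,n}}\Bigr|\le\rho(\Z_m,t).
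\end{equation}
\end{theorem}
\begin{proof}
See Sect.~\ref{sect:proof-calibration}.
\end{proof}

The order of the right side of \eqref{eq:cal-mean} is attained.
Let $m=u$ and $n=m/2$, and let $F$ consist of the indicators of all subsets of a fixed $d$-element set, where $1\le d\le N$.
Then $\Delta=\E\Q_{m,n}=d/N$ and $K(F,\Z_N)\le d\log2$, so both sides have order $\sqrt{d/N}$.
The example also shows that $\kappa\Q_{m,n}$ alone does not satisfy the symmetrization inequality.
The adaptive PRC does, and this is our main result.

\begin{theorem}
\label{thm:adaptive}
Under \eqref{eq:standing},
\[
\Delta\;\le\;\E\T_{m,n}\;\le\;(1+N^{-2})\min\Bigl\{\E\Q_{m,n},\ \bigl(\sqrt\Delta+3\rho(\Z_N,4\log N)\bigr)^2\Bigr\}.
\]
\end{theorem}
\begin{proof}
See Sect.~\ref{sect:proof-adaptive}.
\end{proof}

The first inequality has no additive term, however small $\Delta$ is.
By Theorems~\ref{thm:sharp} and~\ref{thm:minimax}, for the best $n$ the worst-case ratio of $\T_{m,n}$ is within a factor $1+N^{-2}$ of the optimum.
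The second term of the minimum gives the improvement.

\begin{corollary}
\label{cor:exact}
Consider any sequence of populations and classes satisfying \eqref{eq:standing}, with $N\to\infty$ and with $n/N$ and $k/N$ bounded away from zero. If
\begin{equation}
\label{eq:regime}
K(F,\Z_N)+\log N=o(N\Delta),
\end{equation}
then $\T_{m,n}/\Delta$ and $\kappa\Q_{m,n}/\Delta$ tend to $1$ in probability, and their expectations tend to $1$.
In particular, for even $m=u$ we have $\E\Q_{m,m/2}/\E\T_{m,m/2}\to\sqrt2$.
\end{corollary}
\begin{proof}
Since $q$ and $N\theta$ are bounded, $\rho(\Z_N,4\log N)=o(\sqrt\Delta)$.
The claims on expectations follow from Theorem~\ref{thm:adaptive} and \eqref{eq:cal-mean}.
The others follow from \eqref{eq:cal-prob} with $t=4\log N$, since $\rho(\Z_m,t)\le\rho(\Z_N,t)$ by Lemma~\ref{lem:K} below and $\T_{m,n}\ge\kappa\Q_{m,n}$. \qed
\end{proof}

Condition \eqref{eq:regime} needs no stochastic model for the population, and the class may grow with $N$.
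For a binary class of VC dimension $d\ge1$ on $\Z_N$, Sauer's lemma shows that it holds as soon as $d\log(eN/d)=o(N\Delta)$.
If $\Delta$ has the maximal order $\sqrt{d/N}$, this covers every $d=o(N)$.
The Appendix verifies \eqref{eq:regime} for nondegenerate Donsker classes.

\section{Transductive Risk Bounds}
\label{sect:risk}
Now let the population consist of input-output pairs $(x_i,y_i)\in\mathcal X\times\mathcal Y$.
The learner sees $\Z_m$ and the inputs of $\Z_u$.
Fix a class $\Hyp$ of predictors and a loss $\ell\colon\mathcal Y\times\mathcal Y\to[0,1]$.
All complexities below refer to the class $F$ of functions $(x,y)\mapsto\ell(h(x),y)$, $h\in\Hyp$.
The averages of such a function over $\Z_m$ and $\Z_u$ are denoted by $\err_m(h)$ and $\err_u(h)$.

\begin{theorem}[{\cite[Theorem 5]{TZB15}}]
If $m=u$, then with probability at least $1-\delta$, for all $h\in\Hyp$,
\begin{equation}
\label{eq:risk-old}
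\err_u(h)\le\err_m(h)+\Q_{m,n}+2\sqrt{\frac{2N\log(2/\delta)}{(N-1/2)^2}}.
\end{equation}
\end{theorem}

The results of Sect.~\ref{sect:results} lead to the following bound.

\begin{theorem}
\label{thm:risk}
Let $m\ge3$, $k\le u$, $\delta\in(0,1)$ and $t:=\log(4/\delta)$.
With probability at least $1-\delta$, for all $h\in\Hyp$,
\begin{align}
\notag
\err_u(h)\le\err_m(h)
&+\Bigl(\min\Bigl\{\sqrt{\Q_{m,n}}+\sqrt{5\theta t},\ \sqrt{\kappa\Q_{m,n}}+\rho(\Z_m,t)\Bigr\}\Bigr)^2\\
\label{eq:risk-new}
&+\sqrt{\frac{N\tau\log(2/\delta)}{2N-3}}.
\end{align}
\end{theorem}
\begin{proof}
See Sect.~\ref{sect:proof-risk}.
\end{proof}

We close with three remarks.

1. Let $m=u$ and $n=m/2$, fix $\delta$, and assume \eqref{eq:regime}.
Up to factors tending to one in probability, \eqref{eq:risk-old} and \eqref{eq:risk-new} bound $\err_u(h)-\err_m(h)$ by
\[
\sqrt2\,\Delta+2\sqrt{2\log(2/\delta)/N}
\qquad\text{and}\qquad
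\Delta+\sqrt{2\log(2/\delta)/N}
\]
respectively.
The latter is what the bounded difference inequality would give to a learner who knew $\Delta$.

2. The infimum defining $K(F,\Z_m)$ need not be computed.
Both \eqref{eq:risk-new} and the inequality $\Delta\le\E\T_{m,n}$ remain true if it is replaced by any upper bound.
For the binary loss one can use the logarithm of the number of error patterns on the training set.

3. We have not optimized the constant in $\rho$, and the gain from $\kappa$ appears only for large samples.
Like \eqref{eq:risk-old}, our bound is global, and it does not replace the localized bounds of \cite{TBK14,Yang26} when fast rates are available.

\section{Full Proofs}
Let $\R^N_0$ be the space of vectors in $\R^N$ with zero sum, and $\osc(x):=\max_ix_i-\min_ix_i$.
For a uniformly random permutation $\pi$ of $\{1,\dots,N\}$ put
\[
\Phi_F(x):=\E\sup_{f\in F}\sum_{i=1}^Nx_if(z_{\pi(i)}),\qquad x\in\R^N.
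\]
This function is convex, positively homogeneous and invariant under permutations of the coordinates.
It is nonnegative on $\R^N_0$.
Let $w$ have $u$ coordinates $1/u$ followed by $m$ coordinates $-1/m$.
Let $v$ have $k$ coordinates $1/k$, then $u$ zeros, then $n$ coordinates $-1/n$. We have
\begin{gather*}
\Delta=\Phi_F(w),\qquad\E\Q_{m,n}=\Phi_F(v),\\
\|w\|_2^2=\osc(w)=\tau,\qquad\|v\|_2^2=\osc(v)=\theta.
\end{gather*}

\subsection{Proof of Theorem \ref{thm:sharp}}
\label{sect:proof-sharp}
Write $x^\downarrow$ for the nonincreasing rearrangement of $x$, and $S_j(x)$ for the sum of its first $j$ coordinates.
For $x\in\R^N_0$ the sequence $S_j(x)$ is concave and vanishes at $j=0$ and $j=N$. Also $S_j(-x)=S_{N-j}(x)$.
The following principle is classical \cite{MP65}.

\begin{lemma}
\label{lem:major}
If $x,y\in\R^N_0$ and $S_j(x)\le S_j(y)$ for all $j$, then $\Phi_F(x)\le\Phi_F(y)$.
\end{lemma}
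\begin{proof}
By the theorem of Hardy, Littlewood, P\'olya and Rado \cite{MOA11}, $x$ is a convex combination of permutations of $y$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:sharp}]
We have $S_j(w)=\sigma(j)$ and $S_j(v)=\min\{j/k,1,(N-j)/n\}$.
A piecewise linear sequence lies below a concave one if it does so at its endpoints and breakpoints.
The only breakpoint of $S_j(w)$ is $j=u$, where $S_u(w)=1$ and $S_u(v)=\min\{1,u/k\}$.
Lemma~\ref{lem:major} gives $S_u(v)\Phi_F(w)\le\Phi_F(v)$, which is the upper bound in \eqref{eq:sharp}.
The breakpoints of $S_j(v)$ are $k$ and $N-n$, where it equals $1$.
Since $\sigma(N-n)=n/m$ and $\sigma(k)=\min\{k/u,(n+u)/m\}$, the smaller of these two values is $\gamma_n$.
This gives the lower bound.

Inserting absolute values means replacing $F$ by $F\cup(-F)$, so we may now assume that $\Phi_F$ is even.
The upper bound follows by using the better of $v$ and $-v$.
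For the lower bound let $y:=sw+(1-s)(-w)^\downarrow$, where $s$ attains the maximum defining $\bar\gamma_n$.
Then $\Phi_F(y)\le\Phi_F(w)$.
Moreover, $S_j(y)=s\sigma(j)+(1-s)\sigma(N-j)$ is at least $\bar\gamma_n$ at $j=k$ and at $j=N-n$.
Hence $\bar\gamma_n\Phi_F(v)\le\Phi_F(y)$.

For the class of indicators of all $u$-element sets, the supremum at a weight vector $x\in\R^N_0$ equals $S_u(x)$ for every $\pi$.
With absolute values it equals $\max\{S_u(x),S_u(-x)\}$.
So this class attains both upper bounds.

For $c\in[0,1]$ let $F_{k,c}$ consist of all functions equal to $1$ at $k$ points, to $c$ at $u$ other points, and to $0$ at the remaining $n$ points.
Its supremum at $x$ equals $(1-c)S_k(x)+cS_{N-n}(x)$ for every $\pi$.
This is $1$ at $v$ and at most $1$ at $-v$. At $w$ and $-w$ it is
\[
a_n(c):=(1-c)\sigma(k)+c\,\frac nm
\qquad\text{and}\qquad
b_n(c):=(1-c)\frac km+c\,\sigma(n)
\]
respectively. Finally,
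\begin{equation}
\label{eq:dual}
\min_{0\le c\le1}a_n(c)=\gamma_n,\qquad
\min_{0\le c\le1}\max\{a_n(c),b_n(c)\}=\bar\gamma_n,
\end{equation}
where the second identity is the minimax theorem for $sa_n(c)+(1-s)b_n(c)$.
Thus both lower bounds are attained. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\label{sect:proof-minimax}
\begin{proof}
(a) Let $F_+$ be the class of all functions from $\Z_N$ to $[0,1]$.
Let $F_-$ be the convex hull of the constants $0$ and $1$ and of the classes $F_{k,c_k}$, $1\le k\le m-1$, where $c_k$ attains the relevant minimum in \eqref{eq:dual}.
On any $m$-element set the trace of $F_-$ contains all binary vectors, so it equals $[0,1]^m$.
Hence $T$ takes the same values for $F_-$ as for $F_+$.
But $\Delta(F_+)=1$, while $\Delta(F_-)=\max_n\gamma_n$, or $\max_n\bar\gamma_n$ with absolute values, because the suprema over the classes $F_{k,c}$ do not depend on $\pi$.
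This proves the lower bounds on the ratio.

By Theorem~\ref{thm:sharp}, PRC attains them provided that some maximizing $n$ has upper constant $1$.
If $k>u$, then $\gamma_n=n/m<\gamma_{m-u}$, so every maximizer of $\gamma_n$ has $k\le u$.
The number $\bar\gamma_n$ is symmetric in $n$ and $k$. For $u\le k\le n$, \eqref{eq:dual} gives
\[
\bar\gamma_n=\frac1m\min_{0\le c\le1}\max\{n+(1-c)u,\ k+cu\}=\frac{\max\{N/2,n\}}m,
\]
which in this range is largest at $k=u$.
So some maximizer has $\min\{n,k\}\le u$.

As for the values, $\gamma_n\le(k+n)/(u+m)=m/N$, with equality when $n=m^2/N$.
Taking $c=k/m$ in \eqref{eq:dual} and using $\sigma(j)\le j/u$, we get $\bar\gamma_n\le nkN/(m^2u)\le N/(4u)$.
If $n=k=m/2\le u$, the choice $s=1/2$ shows that equality holds.

(b) We use the idea of Shamir's secret sharing scheme \cite{Sha79}.
Let $x_1,\dots,x_N$ be distinct elements of a finite field $\mathbb F$, and let $\mathcal Y:=\mathbb F\times[0,1]$.
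Set $\ell\bigl((a,s),(a',s')\bigr):=s$ if $a=a'$, and $m/N$ otherwise.
Let $\Hyp$ consist of all maps $x\mapsto(p(x),f(x))$, where $p$ is a polynomial of degree less than $m$ and $f\colon\mathbb F\to[0,1]$ is arbitrary.
Consider the labellings
\[
y_i=\bigl(p^*(x_i)+\xi x_i^m,\,0\bigr),\qquad \deg p^*<m,\quad\xi\in\{0,1\}.
\]
If $\xi=0$, the loss class is $F_+$ and $\Delta=1$.
If $\xi=1$, each $p$ agrees with $p^*(x)+x^m$ at no more than $m$ points.
So each function in the loss class differs from $m/N$ at no more than $m$ points.
After subtracting the constant $m/N$, each such point contributes at most
\[
\max\Bigl\{\frac{1-m/N}{u},\frac{m/N}{m}\Bigr\}=\frac1N
\]
to the difference of the test and training averages. Thus $\Delta\le m/N$.

Draw $p^*$ uniformly at random.
Given the training inputs, the first components of their labels are uniform on $\mathbb F^m$ for either value of $\xi$.
The average of $\E T$ over $p^*$ is therefore the same for both values.
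If $T$ has ratio $C$, this average is at least $1$ and at most $Cm/N$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:calibration}}
\label{sect:proof-calibration}
We first treat finite classes.
Smoothing a maximum by a log-sum-exp function, and using the stability of its derivatives under small shifts, is standard in invariance principles \cite{Cha05,CCK13}.
Here we interpolate along a sphere of deterministic weights, and bound the tangential derivative by the radial one.

\begin{lemma}[Rotation]
\label{lem:rotation}
Let $F$ consist of $M$ functions with values in $[0,1]$.
If $x,y\in\R^N_0$ satisfy $\|x\|_2=\|y\|_2$ and $\osc(x),\osc(y)\le\omega$, then
\[
\Bigl|\sqrt{\Phi_F(x)}-\sqrt{\Phi_F(y)}\Bigr|\le\sqrt{40\,\omega\log M}.
\]
\end{lemma}
\begin{proof}
We may assume that $M\ge2$ and $x\ne0$.
Put $a_i:=(f(z_i))_{f\in F}\in[0,1]^M$.
For $\beta>0$, $X\in\R^M$ and $\xi\in\R^N$ define
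\[
\psi(X):=\frac1\beta\log\sum_{l=1}^Me^{\beta X_l},\qquad
X^\pi:=\sum_{i=1}^N\xi_ia_{\pi(i)},\qquad
\Psi(\xi):=\E\,\psi(X^\pi).
\]
Then $\Phi_F<\Psi\le\Phi_F+\beta^{-1}\log M$. In particular, $\Psi>0$ on $\R^N_0$.
The gradient $p(X):=\nabla\psi(X)$ is a probability vector, and
\[
\nabla^2\psi(X)[b,b]=\beta\min_{c\in\R}\sum_lp_l(X)(b_l-c)^2.
\]
Since $p_l(X')\le e^{2\beta\|X-X'\|_\infty}p_l(X)$, it follows that
\begin{equation}
\label{eq:stable}
\nabla^2\psi(X')[b,b]\le e^{2\beta\|X-X'\|_\infty}\,\nabla^2\psi(X)[b,b].
\end{equation}

{\bf Step 1: the gradient of $\Psi$.}
Fix $\xi\in\R^N_0$ with $\osc(\xi)\le\omega'$ and indices $i\ne j$. Put $b:=a_{\pi(i)}-a_{\pi(j)}$.
Exchanging $\pi(i)$ and $\pi(j)$ preserves the law of $\pi$.
It changes $b$ to $-b$ and $X^\pi$ to $X^\pi-(\xi_i-\xi_j)b$. Therefore
\begin{gather*}
\partial_i\Psi(\xi)-\partial_j\Psi(\xi)
=\tfrac12\E\bigl\langle p(X^\pi)-p\bigl(X^\pi-(\xi_i-\xi_j)b\bigr),b\bigr\rangle
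=(\xi_i-\xi_j)\,c_{ij},\\
c_{ij}:=\frac12\,\E\int_0^1\nabla^2\psi\bigl(X^\pi-s(\xi_i-\xi_j)b\bigr)[b,b]\,ds.
\end{gather*}
We show that the numbers $c_{ij}$ are nearly equal.
Take a uniform permutation $\pi_0$ and an independent uniform pair $(I,J)$ of distinct indices.
Modify $\pi_0$ by a transposition bringing the value $I$ to position $i$, and then by one bringing $J$ to position $j$; either may be trivial.
The result $\pi$ is uniform, and $b=a_I-a_J$.

Both $\pi$ and its version with $\pi(i),\pi(j)$ exchanged agree with $\pi_0$ outside the positions $i,j,\pi_0^{-1}(I),\pi_0^{-1}(J)$.
If $\pi'$ is either of them and $\xi_*$ is the midpoint of the range of $\xi$, then
\[
\|X^{\pi'}-X^{\pi_0}\|_\infty
=\Bigl\|\sum_l(\xi_l-\xi_*)(a_{\pi'(l)}-a_{\pi_0(l)})\Bigr\|_\infty\le4\cdot\frac{\omega'}2.
\]
So the whole segment in the definition of $c_{ij}$ lies within $2\omega'$ of $X^{\pi_0}$.
By \eqref{eq:stable}, $c_{ij}$ is within a factor $e^{4\beta\omega'}$ of $\frac12\E\nabla^2\psi(X^{\pi_0})[a_I-a_J,a_I-a_J]$, which does not depend on $i$ or $j$.
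Hence there is $c_0=c_0(\xi)\ge0$ such that
\begin{equation}
\label{eq:cij}
c_0\le c_{ij}\le e^{8\beta\omega'}c_0\qquad\text{for all }i\ne j.
\end{equation}

{\bf Step 2: radial and tangential derivatives.}
For $g\in\R^N$ and $\eta\in\R^N_0$,
\begin{equation}
\label{eq:pairs}
\langle g,\eta\rangle=\frac1N\sum_{i<j}(g_i-g_j)(\eta_i-\eta_j).
\end{equation}
Thus $\langle\nabla\Psi(\xi),\eta\rangle=\frac1N\sum_{i<j}c_{ij}(\xi_i-\xi_j)(\eta_i-\eta_j)$.
For $\eta=\xi$ this gives
\[
c_0\|\xi\|_2^2\le\langle\nabla\Psi(\xi),\xi\rangle=\E\langle p(X^\pi),X^\pi\rangle\le\Psi(\xi).
\]
If $\eta\perp\xi$, we may subtract the midpoint of the interval \eqref{eq:cij} from all the $c_{ij}$ without changing the sum.
If also $\|\eta\|_2=\|\xi\|_2$, the Cauchy--Schwarz inequality and \eqref{eq:pairs} yield
\begin{equation}
\label{eq:tangent}
|\langle\nabla\Psi(\xi),\eta\rangle|
\le\tfrac12\bigl(e^{8\beta\omega'}-1\bigr)c_0\|\xi\|_2^2
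\le\tfrac12\bigl(e^{8\beta\omega'}-1\bigr)\Psi(\xi).
\end{equation}

{\bf Step 3: integration.}
We may assume that $x$ and $y$ are nonincreasing, and then $\langle x,y\rangle\ge0$ by \eqref{eq:pairs}.
Join them by an arc of a circle centred at the origin, of angle at most $\pi/2$.
Its points have the form $\alpha x+\alpha'y$ with $\alpha,\alpha'\ge0$ and $\alpha^2+\alpha'^2\le1$.
So their oscillation is at most $\omega':=\sqrt2\,\omega$.
Put $\lambda:=8\beta\omega'$.
By \eqref{eq:tangent}, the derivative of $\log\Psi$ with respect to the angle is at most $(e^\lambda-1)/2$ in absolute value. For $\lambda\le1/2$ we obtain
\[
\Psi(x)\le\exp\Bigl(\frac\pi4(e^\lambda-1)\Bigr)\Psi(y)\le\Bigl(1+\frac{4\lambda}3\Bigr)\Psi(y).
\]
The last inequality holds because the exponential factor is convex in $\lambda$, equals $1$ at $0$, and is less than $5/3$ at $1/2$.
With $\varepsilon:=4\lambda/3$ we have $1/\beta\le16\omega/\varepsilon$. So, writing $L:=\omega\log M$,
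\[
\Phi_F(x)\le(1+\varepsilon)\bigl(\Phi_F(y)+16L/\varepsilon\bigr)\qquad\text{for all }0<\varepsilon\le2/3.
\]
If $\Phi_F(y)\ge36L$, take $\varepsilon=4\sqrt{L/\Phi_F(y)}$. The right side becomes $(\sqrt{\Phi_F(y)}+4\sqrt L)^2$.
Otherwise take $\varepsilon=2/3$. It becomes
\[
\tfrac53\Phi_F(y)+40L\le\Phi_F(y)+4\sqrt{L\Phi_F(y)}+40L.
\]
In both cases $\sqrt{\Phi_F(x)}\le\sqrt{\Phi_F(y)}+\sqrt{40L}$.
Exchanging $x$ and $y$ finishes the proof. \qed
\end{proof}

The next lemma controls the error of a finite approximation.

\begin{lemma}
\label{lem:residual}
For every class $G$ and every $x\in\R^N_0$, we have $\Phi_G(x)\le2\,\osc(x)\,r(G,\Z_N)$.
\end{lemma}
\begin{proof}
Let $\epsilon$ be a vector of $N$ independent uniform signs, $B$ the number of its positive coordinates, and $y:=\E\epsilon^\downarrow\in\R^N_0$.
By convexity, $r(G,\Z_N)=\E\Phi_G(\epsilon^\downarrow)\ge\Phi_G(y)$.
For $1\le j\le N-1$ we have $S_j(\epsilon)=B-|B-j|$ and $\E(B-j)^2=N^2/4-j(N-j)+N/4$. Hence
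\[
S_j(y)\ge\frac N2-\sqrt{\E(B-j)^2}\ge\frac{j(N-j)}N-\frac14\ge\frac{j(N-j)}{2N}.
\]
On the other hand, $S_j(x)=\frac1N\sum_{i\le j<l}(x^\downarrow_i-x^\downarrow_l)\le\osc(x)\,j(N-j)/N$.
Now apply Lemma~\ref{lem:major} to $x$ and $2\,\osc(x)\,y$. \qed
\end{proof}

To estimate the approximation cost from the training set, we use Schechtman's argument for subadditive functions \cite{Sch03}.
It rests on the following inequality of Talagrand \cite[Theorem 3.1.1]{Tal95}.
Let $\zeta$ have a product distribution on $\{0,1\}^N$ and let $\Prob\{\zeta\in E\}>0$.
Let $d(\zeta)$ be the minimum, over $\zeta',\zeta''\in E$, of the number of indices $i$ with $\zeta_i\notin\{\zeta_i',\zeta_i''\}$. Then
\begin{equation}
\label{eq:talagrand}
\E\,2^{d(\zeta)}\le\Prob\{\zeta\in E\}^{-2}.
\end{equation}

\begin{lemma}
\label{lem:K}
Let $F$ be $[0,1]$-valued. Then $K(F,S)$ is nondecreasing in $S$. For every $t>0$, with probability at least $1-e^{-t}$,
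\[
K(F,\Z_N)\le q\bigl(2K(F,\Z_m)+2+3t\bigr).
\]
\end{lemma}
\begin{proof}
Write $K(S)=K(F,S)$.
By Jensen's inequality $r(G,S)$ is nondecreasing in $S$, and hence so is $K(S)$.
The common refinement $\A$ of two partitions $\A_1,\A_2$ satisfies $|\A|\le|\A_1||\A_2|$ and $F_\A\subseteq F_{\A_1}\cap F_{\A_2}$.
Since $r(G,\cdot)$ is subadditive, it follows that $K(S_1\cup S_2)\le K(S_1)+K(S_2)$.
The trivial partition shows that $K(S)\le|S|$.

Colour the points of $\Z_N$ independently and uniformly with $q$ colours, and let $\B$ be the first colour class.
Subadditivity gives $K(\Z_N)\le q\,\E K(\B)$.
Fix $a$ such that $p:=\Prob\{K(\Z_m)\le a\}>0$, and let $E$ be the family of sets $S$ with $K(S)\le a$.
A median of a binomial distribution is at most the ceiling of its mean, so $\Prob\{|\B|\le m\}\ge1/2$.
Given $|\B|=j\le m$, the set $\B$ is distributed as a random $j$-element subset of $\Z_m$.
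Thus $\Prob\{\B\in E\}\ge p/2$.

Identify sets with their indicator vectors.
Then $\B$ is covered by two members of $E$ and at most $d(\B)$ further points, so $K(\B)\le2a+d(\B)$.
By \eqref{eq:talagrand} and Jensen's inequality,
\[
K(\Z_N)/q\le2a+2\log_2(2/p)\le2a+2+3\log(1/p).
\]
For $a=\bigl(K(\Z_N)/q-2-3t\bigr)/2$ this forces $p\le e^{-t}$. \qed
\end{proof}

Finally, we need concentration of PRC on the scale of its mean.
The self-bounding property used below is a version of \cite[Theorem 9]{MS26}.
We prove it with the constants we need, and then apply the entropy method \cite[Chap.~6]{BLM13} without independence.

\begin{lemma}
\label{lem:conc}
Assume \eqref{eq:standing}, and put $Y:=\Q_{m,n}/\theta$ and $\nu:=\E Y$.
Then $\E e^{Y/2}\le e^\nu$, and for all $a>0$,
\[
\Prob\{\sqrt Y>\sqrt\nu+a\}\le e^{-a^2},\qquad
\Prob\{\sqrt Y<\sqrt\nu-a\}\le e^{-a^2/5}.
\]
\end{lemma}
\begin{proof}
The proof does not use the condition $k\le u$.
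Replacing each $f$ by $1-f$ exchanges the roles of $n$ and $k$, so we may assume $n\ge k$. Then $n\ge2$.
We may also assume $\nu>0$. For $z\in\Z_m$ put
\[
Y_z:=\frac{n-1}{n\theta}\,\Q_{m-1,n-1}(F,\Z_m\setminus\{z\}).
\]
We claim that
\begin{equation}
\label{eq:self}
0\le Y-Y_z\le1,\qquad\sum_{z\in\Z_m}(Y-Y_z)\le2Y.
\end{equation}

Fix $\Z_m$ and $z$. Split $\Z_m\setminus\{z\}$ uniformly into sets $A'$ and $B'$ of sizes $n-1$ and $k$.
With probability $n/m$ let $z':=z$, and otherwise let $z'$ be uniform in $B'$.
Then $A:=A'\cup\{z'\}$ is a uniform $n$-element subset of $\Z_m$. Consider the weight vectors
\[
V:=\frac1k\mathbf 1_{\Z_m\setminus A}-\frac1n\mathbf 1_A,\qquad
V':=\frac{n-1}{nk}\mathbf 1_{B'}-\frac1n\mathbf 1_{A'}.
\]
Their expected suprema over $F$ are $\theta Y$ and $\theta Y_z$.
The vector $\E[V\mid A']$ equals $-1/n$ on $A'$, vanishes at $z$, is constant on $B'$ and has zero sum.
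So it equals $V'$, and Jensen's inequality gives $Y\ge Y_z$.
The vector $V-V'$ has zero sum. Its only negative coordinate is at $z'$, and has absolute value at most $\theta$.
As $F$ is $[0,1]$-valued, $Y-Y_z\le1$.

By Lemma~\ref{lem:major}, applied on the population $\Z_m$, the average over $z$ of $\Q_{m-1,n-1}(F,\Z_m\setminus\{z\})$ is at least $\Q_{m,n}$.
Hence $\sum_z(Y-Y_z)\le mY/n\le2Y$, which proves \eqref{eq:self}.

Let $\Ent(g):=\E[g\log g]-\E g\log\E g$, and let $\Z'$ be obtained by deleting a uniform point from $\Z_m$.
For the uniform distribution on $m$-element sets, \cite[Lemma 11]{CGM21} states that every positive function $g$ of $\Z_m$ satisfies
$\Ent(\E[g\mid\Z'])\le(1-1/m)\Ent(g)$.
By the chain rule, $\Ent(g)\le m\,\E\,\Ent(g\mid\Z')$.

Take $g=e^{\lambda Y}$.
Apply the bound $\Ent(g)\le\E[g\log(g/c)-g+c]$, valid for all $c>0$, conditionally on $\Z'=\Z_m\setminus\{z\}$ and with $c=e^{\lambda Y_z}$.
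Write $\varphi(s):=e^s-s-1$. By \eqref{eq:self} and the convexity of $\varphi$,
\[
\Ent(e^{\lambda Y})\le\E\Bigl[e^{\lambda Y}\sum_{z\in\Z_m}\varphi\bigl(-\lambda(Y-Y_z)\bigr)\Bigr]\le2\varphi(-\lambda)\,\E\bigl[Ye^{\lambda Y}\bigr].
\]
In terms of $\Lambda(\lambda):=\log\E e^{\lambda Y}$, this says that $(\Lambda/\lambda)'\le2\lambda^{-2}\varphi(-\lambda)\Lambda'$.

For $0<\lambda<1$ the right side is at most $\Lambda'$, and integration gives $\Lambda(\lambda)\le\nu\lambda/(1-\lambda)$.
The choice $\lambda=1/2$ proves the first claim.
Chernoff's bound with $\lambda=a/(\sqrt\nu+a)$ proves the upper tail bound.

For $-1/2\le\lambda<0$ we have $2\varphi(-\lambda)\le1.2\lambda^2$ and $0\le\Lambda'\le\nu$, so integration gives $\Lambda(\lambda)\le\nu\lambda+1.2\nu\lambda^2$.
Hence $\Prob\{Y\le\nu-s\}\le\exp(-s^2/(4.8\nu))$ for $0\le s\le\nu$.
The event $\sqrt Y<\sqrt\nu-a$ is empty unless $a<\sqrt\nu$, in which case it implies $Y\le\nu-a\sqrt\nu$.
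This proves the lower tail bound. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:calibration}]
The vectors $w$ and $\kappa v$ have equal length, and their oscillations are at most $\theta$.
Let $x,y$ be these two vectors in either order.
Take a finite partition $\A$ of $F$, and let $F_0$ contain one function from each cell.
Then $\Phi_{F_0}\le\Phi_F\le\Phi_{F_0}+\Phi_{F_\A}$.
Lemmas~\ref{lem:rotation} and~\ref{lem:residual} and the Cauchy--Schwarz inequality give
\begin{align*}
\sqrt{\Phi_F(x)}
&\le\sqrt{\Phi_F(y)}+\sqrt{40\theta\log|\A|}+\sqrt{2\theta\,r(F_\A,\Z_N)}\\
&\le\sqrt{\Phi_F(y)}+\sqrt{42\theta\bigl(\log|\A|+r(F_\A,\Z_N)\bigr)}.
\end{align*}
Taking the infimum over $\A$ proves \eqref{eq:cal-mean}.

With probability at least $1-3e^{-t}$, the bound of Lemma~\ref{lem:K} holds and, by Lemma~\ref{lem:conc}, $|\Q_{m,n}^{1/2}-(\E\Q_{m,n})^{1/2}|\le\sqrt{5\theta t}$.
On this event the left side of \eqref{eq:cal-prob} is at most
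\[
\sqrt{126\,q\theta\bigl(K(F,\Z_m)+1+t\bigr)}+\sqrt{5\theta t}\le\rho(\Z_m,t),
\]
since $\kappa\le1$, $q\ge2$ and $\sqrt{126}+\sqrt{5/2}<13$. \qed
\end{proof}

The upper bound on $\Delta$ in this proof uses only Lemma~\ref{lem:K} and the lower tail in Lemma~\ref{lem:conc}.
Since also $\Delta\le\E\Q_{m,n}$, with probability at least $1-2e^{-t}$ we have
\begin{equation}
\label{eq:one-sided}
\sqrt\Delta\le\min\Bigl\{\sqrt{\Q_{m,n}}+\sqrt{5\theta t},\ \sqrt{\kappa\Q_{m,n}}+\rho(\Z_m,t)\Bigr\}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:adaptive}}
\label{sect:proof-adaptive}
\begin{proof}
Write $Q:=\Q_{m,n}$, $\mu:=\E Q$, $t:=4\log N$ and $U:=(\sqrt{\kappa Q}+2\rho(\Z_m,t))^2$.
Minkowski's inequality, the monotonicity of $K$ and \eqref{eq:cal-mean} give
\[
\sqrt{\E U}\le\sqrt{\kappa\mu}+2\rho(\Z_N,t)\le\sqrt\Delta+3\rho(\Z_N,t).
\]
This proves the upper bound on $\E\T_{m,n}$.

For the lower bound we must show that taking the minimum loses only a small fraction of $\Delta$.
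Put $s:=\sqrt{\theta t}$ and $L:=(\sqrt\Delta+6s)^2$.
As $\rho(\Z_m,t)\ge18s$, we always have $\sqrt U\ge36s$, and \eqref{eq:one-sided} gives $\Prob\{U<L\}\le2e^{-t}$.
If $\sqrt\Delta\le30s$, the event $U<L$ is empty. Otherwise $L\le1.44\Delta$. In either case
\begin{equation}
\label{eq:truncate}
\E\min\{Q,U\}\ge\E\min\{Q,L\}-L\,\Prob\{U<L\}\ge\E\min\{Q,L\}-3e^{-t}\Delta.
\end{equation}
We claim that $\E\min\{Q,L\}\ge(1-e^{-t})\Delta$.

{\bf Case 1:} $\sqrt\mu\ge\sqrt\Delta+3s$.
Lemma~\ref{lem:conc} gives $\Prob\{Q<\Delta\}\le e^{-9t/5}$. Since $L\ge\Delta$, the claim follows.

{\bf Case 2:} $\sqrt\mu<\sqrt\Delta+3s$.
Let $Y$ and $\nu$ be as in Lemma~\ref{lem:conc}, and put $l:=L/\theta$. Then $l\ge(\sqrt\nu+3\sqrt t)^2$.
If $\nu\ge1$, then $\sqrt\nu+a\le2\nu a$ for $a\ge1$, and so
\[
\E(Y-l)_+\le\int_{3\sqrt t}^\infty2(\sqrt\nu+a)e^{-a^2}\,da\le2\nu e^{-9t}.
\]
If $\nu<1$, we use the inequality $y\le4\sinh(y/4)=2e^{-y/4}(e^{y/2}-1)$ for $y\ge0$, and get
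\[
\E(Y-l)_+\le2e^{-l/4}\,\E\bigl[e^{Y/2}-1\bigr]\le2e^{-l/4}(e^\nu-1)\le4\nu e^{-9t/4}.
\]
Both bounds are at most $\nu e^{-t}$, because $t\ge4$.
Therefore $\E\min\{Q,L\}=\mu-\theta\,\E(Y-l)_+\ge(1-e^{-t})\mu$.
The claim follows, since $\mu\ge\Delta$ by Theorem~\ref{thm:sharp}.

Combining the claim with \eqref{eq:truncate} and using $N\ge4$, we conclude that
$\E\T_{m,n}\ge(1+N^{-2})(1-4N^{-4})\Delta\ge\Delta$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}
\label{sect:proof-risk}
We use the bounded difference inequality for a random subset.

\begin{theorem}[\cite{EP09,CMPR09}]
\label{thm:mcd}
Let $g(\Z_m)$ change by at most $c$ when a training point is exchanged with a test point. Then for all $\varepsilon>0$,
\[
\Prob\{g-\E g\ge\varepsilon\}\le\exp\left(-\frac{2\varepsilon^2}{c^2}\cdot\frac{N-1/2}{mu}\Bigl(1-\frac1{2\max\{m,u\}}\Bigr)\right).
\]
\end{theorem}

The function $g:=\sup_{h\in\Hyp}(\err_u(h)-\err_m(h))$ has mean $\Delta$ and satisfies the assumption with $c=\tau$.
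We have $mu\tau=N$, $2\max\{m,u\}\ge N$ and $(N-1/2)(1-1/N)\ge N-3/2$.
So with probability at least $1-\delta/2$,
\[
g\le\Delta+\sqrt{\frac{N\tau\log(2/\delta)}{2N-3}}.
\]
For $t=\log(4/\delta)$, inequality \eqref{eq:one-sided} fails with probability at most $\delta/2$.
A union bound proves \eqref{eq:risk-new}. \qed

\section*{Appendix: Donsker Classes}
Let the population be an i.i.d. sample from $P$.
Let $F$ be a fixed countable $P$-Donsker class with values in $[0,1]$.
Assume that it is \emph{nondegenerate}: some difference $g=f_1-f_2$ of its members has positive variance.
We show that the ratio $(K(F,\Z_N)+\log N)/(N\Delta)$ in \eqref{eq:regime} tends to zero in probability over the population.

A Donsker class is totally bounded in the standard deviation semimetric, and its empirical process $\mathbb G_N$ is asymptotically equicontinuous in mean \cite[Corollary 2.3.12]{VW96}.
Since $F$ is bounded, for each $\eta>0$ it has a finite partition $\A_\eta$ into cells of $L_2(P)$-diameter at most $\eta$.
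Centring the functions and applying desymmetrization \cite[Lemma 2.3.6]{VW96}, we get
\[
N^{-1/2}\,\E\,r(F_{\A_\eta},\Z_N)\le2\,\E\sup_{f\in F_{\A_\eta}}|\mathbb G_Nf|+\eta.
\]
Letting $N\to\infty$ and then $\eta\to0$ shows that $\E K(F,\Z_N)=o(\sqrt N)$.

Now condition on the population and put $W:=\bar g(\Z_u)-\bar g(\Z_m)$.
Restricting the supremum to $\{f_1,f_2\}$ gives $\Delta\ge\frac12\E|W|$.
We have $\E W^2=\tau s_N^2$, where $s_N^2$ is the unbiased sample variance of $g$ on $\Z_N$, and $\E W^4=O(\tau^2)$ by Theorem~\ref{thm:mcd}.
By H\"older's inequality,
\[
\E|W|\ge(\E W^2)^{3/2}(\E W^4)^{-1/2}\ge c\,s_N^3\sqrt\tau
\]
for an absolute constant $c>0$.
Since $\tau\ge4/N$ and $s_N^2$ converges almost surely to the variance of $g$, we obtain $\liminf\sqrt N\Delta>0$ almost surely. This proves the claim.

\begin{thebibliography}{99}

\bibitem{ABR10}
Arlot, S., Blanchard, G., Roquain, E.: Some nonasymptotic results on resampling in high dimension, I: Confidence regions. Ann. Statist. 38, 51--82 (2010)

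\bibitem{BLM13}
Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)

\bibitem{Cha05}
Chatterjee, S.: A simple invariance theorem. arXiv:math/0508213 (2005)

\bibitem{CCK13}
Chernozhukov, V., Chetverikov, D., Kato, K.: Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist. 41, 2786--2819 (2013)

\bibitem{CMPR09}
Cortes, C., Mohri, M., Pechyony, D., Rastogi, A.: Stability analysis and learning bounds for transductive regression algorithms. arXiv:0904.0814 (2009)

\bibitem{CGM21}
Cryan, M., Guo, H., Mousa, G.: Modified log-Sobolev inequalities for strongly log-concave distributions. Ann. Probab. 49, 506--525 (2021). Numbering as in arXiv:1903.06081

\bibitem{EP09}
El-Yaniv, R., Pechyony, D.: Transductive Rademacher complexity and its applications. J. Artificial Intelligence Res. 35, 193--234 (2009)

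\bibitem{Fro07}
Fromont, M.: Model selection by bootstrap penalization for classification. Machine Learning 66, 165--207 (2007)

\bibitem{MS26}
Maillard, G., Saumard, A.: Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415 (2026)

\bibitem{MOA11}
Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer (2011)

\bibitem{MP65}
Marshall, A.W., Proschan, F.: An inequality for convex functions involving majorization. J. Math. Anal. Appl. 12, 87--90 (1965)

\bibitem{Pol23}
Polaczyk, B.: Concentration bounds for sampling without replacement and Hoeffding statistics. arXiv:2301.03096 (2023)

\bibitem{PW93}
Pr{\ae}stgaard, J., Wellner, J.A.: Exchangeably weighted bootstraps of the general empirical process. Ann. Probab. 21, 2053--2086 (1993)

\bibitem{Sch03}
Schechtman, G.: Concentration, results and applications. In: Handbook of the Geometry of Banach Spaces, vol.~2. North-Holland (2003)

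\bibitem{Sha79}
Shamir, A.: How to share a secret. Comm. ACM 22, 612--613 (1979)

\bibitem{Tal95}
Talagrand, M.: Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IH\'ES 81, 73--205 (1995)

\bibitem{TBK14}
Tolstikhin, I., Blanchard, G., Kloft, M.: Localized complexities for transductive learning. In: COLT (2014). arXiv:1411.7200

\bibitem{TZB15}
Tolstikhin, I., Zhivotovskiy, N., Blanchard, G.: Permutational Rademacher complexity: a new complexity measure for transductive learning. In: ALT (2015). arXiv:1505.02910

\bibitem{VW96}
van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)

\bibitem{Vap98}
Vapnik, V.: Statistical Learning Theory. Wiley (1998)

\bibitem{Yang23}
Yang, Y.: Improved generalization bounds for transductive learning by transductive local complexity and its applications. arXiv:2309.16858 (2023)

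\bibitem{Yang26}
Yang, Y.: Even sharper bounds for transductive learning and its applications. arXiv:2609.28459 (2026)

\end{thebibliography}

\end{document}
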